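\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{tikz}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\word}{\mathbf{a}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Efficiency Separation between RL Methods:\\A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Pinon, Jungers and Delvenne. On some family of Reinforcement Learning (RL) problems, a generic goal-conditioned algorithm finds an optimal policy in polynomial time, while every method in a broad class of model-free and model-based methods needs a number of interactions exponential in the horizon.

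Our problems consist of a binary tree followed by one coin toss. The upper bound compares three error rates, and the lower bound counts the action sequences that a method has tried. The only outside result used is Hoeffding's inequality. The algorithm, the class of methods and the constant gap in value are all retained, and the bounds are explicit.
\end{abstract}

\section{Introduction}

RL methods differ in how they use the states they reach. Many only score these states, for instance with a value function. Goal-conditioned methods also learn which actions led to them. A separation theorem shows that such a difference can decide whether a problem is tractable.

\citet{sun2019} proved an exponential separation between model-free methods and a model-based method that is given the family of problems. \citet{pinon2023} extended the lower bound to a class that also contains tree search, and obtained the upper bound with a goal-conditioned algorithm that is not given the family. Their theorem is the subject of this article. It has a journal version \citep{pinon2025a}, of which we have seen only the abstract, so our statements and comparisons refer to the 2023 text. The later work \citep{pinon2025b} concerns a different limitation. We know of no simplification of the proof.

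The original proof builds problems with two branches, one controlled by the agent and one not. For the upper bound, it estimates the VC-dimension of a union of classes, applies the agnostic PAC-learning theorem, and then converts a small excess error into exact predictions on the controlled branch. For the lower bound, it reduces that branch to a bandit problem, whose hardness is proved separately.

We simplify this in three ways. First, the two branches become a single tree with a coin toss at the last step. Second, we compute the error rate of every classifier available to the algorithm. It is $1/4$ for the right one and $1/2$ or $3/4$ for the others, so neither VC theory nor a conversion step is needed. Third, one counting argument, carried out directly on the method's interactions, replaces the bandit reduction and the bandit lower bound.

Several ideas are inherited. Placing the useful information in final states that a method cannot tell apart goes back to \citet{sun2019}. From \citet{pinon2023} we keep the uncontrolled route to the goal, and the use of complementary pairs of coordinates to make final states symmetric. Permutations that fix the training data also appear in the supervised lower bounds of \citet{li2021}. Comparing a run with a run on an uninformative instance is a standard device in bandit lower bounds \citep{auer2002}, and the union bound over a finite class is textbook material \citep{shalev2014}.

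Section 2 fixes the notation and Section 3 recalls the class of methods. Section 4 presents the algorithm and the theorem, and Section 5 gives two variants. The complete proof is in Appendix~\ref{sec:proof}.

\section{Preliminaries}

\paragraph{Notations}
We write $\ind{\cdot}$ for the indicator of a condition and $Y^*$ for the set of finite sequences over $Y$. Binary words are indexed from $0$, and $\overline{w}$ is the bitwise complement of $w$. Datasets keep repeated entries, as in the analysis of \citet{pinon2023}.

An RL problem is a Markov Decision Process (MDP) with horizon $H$, actions $\A=\{0,1\}$ and states $\Sc\subseteq\{0,\ldots,H\}\times\R^n$. The first component of a state is its time step. It starts at $0$ and grows by one at each transition, and the states with time step $H$ are \emph{final}. Taking action $a$ in a non-final state $s$ produces a reward and a next state $(r,s')\sim P(\cdot\mid s,a)$.

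A policy $\pi$ maps states to distributions over actions. Its value $V(\pi)$ is its expected total reward, and $\pi$ is optimal if it maximizes $V$. The policy $\pi^U$ draws its actions uniformly.

\section{The class of RL methods}

We recall the model of \citet{pinon2023}. A method interacts with the MDP through the interface of Algorithm~\ref{alg:interface}, which shows a newly entered state only through a pointer and some evaluations.

The method chooses these evaluations at each call. It supplies a finite sequence $\F$ of functions $f:\Sc\times(\Sc\times X)^*\to\R$, where $X$ is an arbitrary set of labels, and a labelling function $g:\A\times\R\times\R^{|\F|}\to X$. We write $\F(s,D)=(f(s,D))_{f\in\F}$.

\begin{algorithm}[ht]
\caption{The interface. It stores a list $L$ of states and a dataset $D\in(\Sc\times X)^*$, both initially empty. To \emph{register} a state is to append it to $L$. Its \emph{pointer} is its position in $L$.}
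\label{alg:interface}
\begin{itemize}
\item $\mathrm{init}(\F)$: draw and register an initial state $s$. Return $s$, its pointer and $\F(s,D)$.
\item $\mathrm{step}(i,a,g,\F)$: let $s=L[i]$. If $s$ is final, return $\bot$. Otherwise draw $(r,s')\sim P(\cdot\mid s,a)$, register $s'$, compute $v=\F(s',D)$ and append $(s,g(a,r,v))$ to $D$. Return $s$, $a$, $r$, the pointer of $s'$ and $v$.
\item $\mathrm{evaluate}(s,\F)$, for $s\in\Sc$: return $\F(s,D)$.
\item $\mathrm{encode}(s)$, for $s\in\Sc$: register $s$ and return its pointer.
\item $\mathrm{reset}()$: empty $D$.
\end{itemize}
\end{algorithm}

A permutation $p$ of the $n$ coordinates acts on a state by $p(t,x)=(t,p(x))$. It acts on a dataset by permuting each of its states and leaving the labels unchanged.

\begin{assumption}\label{assum:class}
The method accesses the MDP only through Algorithm~\ref{alg:interface}. Every function $f$ that it supplies in $\F$ satisfies $f(p(s),p(D))=f(s,D)$ for all permutations $p$ of the coordinates.
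\end{assumption}

The method may be randomized, adaptive and designed for the family of problems. If the returned policy itself calls the interface, as a tree search does, we count the calls it makes during one episode among those of the method.

\section{Main theorem}

The efficient method is Algorithm~\ref{alg:gc}, also from \citet{pinon2023}. It learns to predict each action from the current state and the final state, then conditions on the best final state it has seen. Its classifiers are
\begin{equation}\label{eq:class}
h_\theta(s,s')=\ind{\langle\theta,[s,s']\rangle>0},\qquad \theta\in\R^{2n},\quad \|\theta\|_0\le\alpha,
\end{equation}
where $[s,s']$ concatenates the vector parts of the two states and $\|\theta\|_0$ counts the non-zero entries of $\theta$.

\begin{algorithm}[ht]
\caption{The goal-conditioned algorithm, with parameters $N$ and $\alpha$. Ties are broken arbitrarily.}
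\label{alg:gc}
\begin{algorithmic}[1]
\State Sample $N$ independent trajectories $(s_0,a_0,r_0,\ldots,s_H)$ with $\pi^U$.
\State Let the goal $s^\star$ be the final state of a sampled trajectory with the largest $r_{H-1}$.
\For{$t=0,\ldots,H-1$}
\State Choose $h^t$ of the form \eqref{eq:class} minimizing the number of samples with $h^t(s_t,s_H)\neq a_t$.
\EndFor
\State \Return the policy that plays $h^t(s_t,s^\star)$ in state $s_t$.
\end{algorithmic}
\end{algorithm}

We can now state the main theorem of \citet{pinon2023}, here with explicit bounds.

\begin{theorem}\label{thm:main}
There is a family of MDPs $M_b$, one of horizon $H$ for each $H\ge1$ and $b\in\{0,1\}^H$, with rewards in $\{0,1\}$ and optimal value $1$, for which the following hold.
\begin{enumerate}
\item For every $M_b$ and $\delta\in(0,1)$, Algorithm~\ref{alg:gc} with $\alpha=1$ and $N=\lceil 32\ln(7H^2/\delta)\rceil$ returns an optimal policy with probability at least $1-\delta$. It uses $NH$ transitions and $O(NH^2)$ operations.
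\item Suppose that a method satisfies Assumption~\ref{assum:class} and makes at most $K$ calls on each $M_b$ of horizon $H$. Then, on one of these MDPs, its output $\pi$ satisfies
\[
\Pr[\pi\text{ is optimal}]\le\frac{K+1}{2^H}
\qquad\text{and}\qquad
\E[V(\pi)]\le\frac12+\frac{K+1}{2^{H+1}}.
\]
In particular, if $K=o(2^H)$, then for every large enough $H$ there is an $M_b$ on which the output is suboptimal with probability at least $1/3$.
\end{enumerate}
\end{theorem}

We describe the idea here and give the proof in Appendix~\ref{sec:proof}. The agent writes a word of $H$ bits, one per action. With probability $1/2$, the environment replaces this word with the secret word $b$. The final state displays the resulting word, and is rewarding if that word is $b$. Figure~\ref{fig:family} shows an example.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,
  st/.style={draw,rounded corners,font=\small},
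  lb/.style={fill=white,inner sep=1.5pt,font=\small}]
\node[st] (r) at (0,0) {$0;\ 00,00,00$};
\node[st] (x0) at (-3.2,-1.3) {$1;\ 00,00,00$};
\node[st] (x1) at (3.2,-1.3) {$1;\ 10,00,00$};
\node[st] (z00) at (-4.8,-3) {$2;\ 00,00,11$};
\node[st,very thick,label=below:{\small reward $1$}] (z01) at (-1.6,-3) {$2;\ 00,01,10$};
\node[st] (z10) at (1.6,-3) {$2;\ 00,10,01$};
\node[st] (z11) at (4.8,-3) {$2;\ 00,11,00$};
\draw[->] (r) -- node[lb]{$0$} (x0);
\draw[->] (r) -- node[lb]{$1$} (x1);
\draw[->] (x0) -- node[lb]{$0$} (z00);
\draw[->] (x0) -- node[lb]{$1$} (z01);
\draw[->] (x1) -- node[lb]{$0$} (z10);
\draw[->] (x1) -- node[lb]{$1$} (z11);
\draw[->,dashed] (x0) to[out=0,in=90] (z01);
\draw[->,dashed] (x1) to[out=180,in=40] (z01);
\end{tikzpicture}
\caption{The MDP $M_b$ for $H=2$ and $b=01$. The last transition tosses a fair coin. It follows the solid arrow of the chosen action on tails, and the dashed arrow on heads.}
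\label{fig:family}
\end{figure}

Algorithm~\ref{alg:gc} soon sees the goal. It also learns that the best predictor of action $t$ is bit $t$ of the displayed word, so it reads $b$ from the goal.

A method satisfying Assumption~\ref{assum:class} cannot read the displayed word, because all final states receive the same evaluations. It can only test candidates for $b$ one at a time.

\section{Conclusion and discussion}

The separation needs only a tree, a coin and a symmetric display of the final word. The proof of Appendix~\ref{sec:proof}, whose notation we use here, also covers two variants.

\begin{itemize}
\item \emph{A common goal.} In the family of \citet{pinon2023}, the goal does not depend on $b$. To obtain this, replace $z_w$ by $z_{w\oplus b}$ throughout $M_b$, where $\oplus$ is addition modulo $2$. This permutes the coordinates, so Point 1 is unaffected. The proof of Point 2 does not use which final state is entered.

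\item \emph{Deterministic problems.} Take $H\ge3$ and $b$ with an even number of ones. Let ``heads'' mean that the played word $\word$ has an odd number of ones, and pay $1/2$ instead of $1$ on heads. Playing $b$ remains the only optimal behavior. Under $\pi^U$, the parity of $\word$ and any two of its bits are independent and uniform, so the error rates in Point 1 are unchanged. In Point 2, let $M_\circ$ pay $1/2$ on heads and sum over the $2^{H-1}$ admissible words. The probability of an optimal output is then at most $(K+1)/2^{H-1}$ for some $b$. Thus the separation also holds for deterministic MDPs.
\end{itemize}

\begin{thebibliography}{9}

\bibitem[Auer et~al.(2002)]{auer2002}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~E. Schapire.
The nonstochastic multiarmed bandit problem.
\emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding.
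Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[Li et~al.(2021)]{li2021}
Z.~Li, Y.~Zhang and S.~Arora.
Why are convolutional nets more sample-efficient than fully-connected nets?
In \emph{International Conference on Learning Representations}, 2021. arXiv:2010.08515.

\bibitem[Pinon et~al.(2023)]{pinon2023}
B.~Pinon, R.~Jungers and J.-C. Delvenne.
Efficiency separation between RL methods: model-free, model-based and goal-conditioned.
arXiv:2309.16291, 2023.

\bibitem[Pinon et~al.(2025a)]{pinon2025a}
B.~Pinon, R.~Jungers and J.-C. Delvenne.
A limitation on black-box dynamics approaches to reinforcement learning.
\emph{Transactions on Machine Learning Research}, 2025.

\bibitem[Pinon et~al.(2025b)]{pinon2025b}
B.~Pinon, R.~Jungers and J.-C. Delvenne.
Theoretical barriers in Bellman-based reinforcement learning.
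arXiv:2502.11968, 2025.

\bibitem[Shalev-Shwartz and Ben-David(2014)]{shalev2014}
S.~Shalev-Shwartz and S.~Ben-David.
\emph{Understanding Machine Learning: From Theory to Algorithms}.
Cambridge University Press, 2014.

\bibitem[Sun et~al.(2019)]{sun2019}
W.~Sun, N.~Jiang, A.~Krishnamurthy, A.~Agarwal and J.~Langford.
Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches.
In \emph{Conference on Learning Theory}, 2019. arXiv:1811.08540.

\end{thebibliography}

\appendix
\section{Proof of the main theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{The family.}
A state has three blocks of $H$ binary coordinates. The state space does not depend on $b$ and consists of
\begin{align*}
x_u&=(t;\ u0^{H-t},\ 0^H,\ 0^H) &&\text{for } u\in\{0,1\}^t,\ 0\le t<H,\\
z_w&=(H;\ 0^H,\ w,\ \overline{w}) &&\text{for } w\in\{0,1\}^H.
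\end{align*}
An episode starts at $x_u$ with $u$ empty, and each action is appended to $u$. The last action \emph{completes} a word $\word=a_0\cdots a_{H-1}$. Then $M_b$ tosses a fair coin, and enters $z_b$ on heads and $z_{\word}$ on tails. Entering $z_b$ pays $1$, and all other rewards are $0$. A policy that plays $\word=b$ with probability $q$ has value $(1+q)/2$, so it is optimal exactly when $q=1$.

\medskip\noindent\textbf{Point 1.}
On binary inputs, a classifier \eqref{eq:class} with $\alpha=1$ is either the constant $0$ or one of the $6H$ input coordinates. Trying all of them at each time step implements Algorithm~\ref{alg:gc} in $O(NH^2)$ operations.

Fix $t$, draw a trajectory with $\pi^U$ and write $s_H=z_w$. As predictors of $a_t$, the classifiers have the following error rates.
\begin{itemize}
\item The coordinate $w_t$ errs exactly when the coin is heads and $a_t\ne b_t$. Its rate is $1/4$.
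\item The coordinate $\overline{w}_t$ therefore has rate $3/4$.
\item Every other classifier is a function of the coin and the actions $a_i$ with $i\neq t$. It is independent of $a_t$, so its rate is $1/2$.
\end{itemize}
For each of the $6H$ classifiers $h$ other than $w_t$, the variable $\ind{h\ne a_t}-\ind{w_t\ne a_t}$ thus has mean at least $1/4$. By Hoeffding's inequality (Proposition~\ref{prop:hoeffding}), the probability that $h$ makes no more errors than $w_t$ on the $N$ samples is at most $e^{-N/32}$. The probability that all $N$ coins are tails is $2^{-N}$. Hence, except with probability at most
\[
H\cdot 6H\,e^{-N/32}+2^{-N}\le 7H^2e^{-N/32}\le\delta,
\]
the algorithm selects $w_t$ for every $t$ and observes a reward, so that $s^\star=z_b$. Its policy then plays $h^t(s_t,z_b)=b_t$ at each time $t$, and is optimal.

\medskip\noindent\textbf{Point 2.}
Swapping the $i$th coordinates of the second and third blocks flips the bit $w_i$ in $z_w$ and fixes every non-final state. The dataset $D$ only ever contains non-final states, so Assumption~\ref{assum:class} gives
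\begin{equation}\label{eq:blind}
\F(z_w,D)=\F(z_{w'},D)\qquad\text{for all }w,w'\in\{0,1\}^H.
\end{equation}

Let $M_\circ$ be the MDP on the same tree whose last transition always enters $z_{\word}$ and pays $\ind{\text{heads}}$. It does not involve $b$. Consider the experiment that runs the method and then lets its policy play one test episode. Use the same random draws on all the MDPs, for the method, the policy and the successive coins, and fix these draws. Run the experiment on $M_\circ$, stopping it if it asks for more than $K$ calls. Let $T$ be the set of words completed by its calls to $\mathrm{step}$ or by its test episode. Then $|T|\le K+1$.

Let $b\notin T$. By induction on the calls, the experiments on $M_b$ and $M_\circ$ receive the same replies and hold the same $D$, and their lists $L$ differ only where both hold a final state. Indeed, only $\mathrm{step}$ reads an entry of $L$ or draws a transition. From a final state it returns $\bot$ in both experiments. From a non-final state it behaves identically in both, except possibly when it completes a word $\word$. In that case $\word\in T$, so $\word\ne b$ and both rewards equal $\ind{\text{heads}}$. The pointers agree because they are positions, and the evaluations agree by \eqref{eq:blind}. The new entries of $D$ then agree too, which completes the induction.

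The experiment on $M_b$ makes at most $K$ calls, so the one on $M_\circ$ is not stopped. The two test episodes play the same word, which lies in $T$ and so differs from $b$. Taking expectations over the random draws,
\[
\sum_{b\in\{0,1\}^H}\Pr[\text{the test episode on $M_b$ plays $b$}]
\;\le\;\sum_{b\in\{0,1\}^H}\Pr[b\in T]\;=\;\E|T|\;\le\;K+1.
\]
For some $b$, the probability $q$ that the returned policy plays $b$ therefore satisfies $\E[q]\le(K+1)/2^H$. Both bounds follow, since $\Pr[q=1]\le\E[q]$ and $V(\pi)=(1+q)/2$.
\end{proof}

The proof used the following case of Theorem 2 of \citet{hoeffding1963}.

\begin{proposition}[Hoeffding's inequality]\label{prop:hoeffding}
If $Z_1,\ldots,Z_N$ are independent random variables in $[-1,1]$ with common mean $\mu>0$, then $\Pr[Z_1+\cdots+Z_N\le0]\le e^{-N\mu^2/2}$.
\end{proposition}

\end{document}
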